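# The Price of a Step Size in Iterative Hard Thresholding for Sparse Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative hard thresholding (IHT) learns a $k$-sparse discrete distribution by alternating gradient steps with projections. Zhang, Khanna, Kyrillidis and Koyejo showed that the projection is hard, and analyzed a greedy substitute for sufficiently small steps. We determine how small the step has to be. On inputs with $N$ nonzero entries, reaching an approximate fixed point at $1/R$ times the standard step size takes time $N^{\Theta(k/\log R)}$. The same exponent governs approaching the global $k$-sparse optimum with $O(Rk)$ coordinates. The upper bounds are unconditional. The matching lower bounds assume the Strongish Planted Clique Hypothesis and hold at condition number one. Polynomial time is therefore possible exactly when $R=2^{\Omega(k)}$. For the step size, we also derive this threshold from the worst-case assumption Gap-ETH.

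## 1 Introduction

A distribution over vectors is $k$-sparse when all of its samples vanish outside one set of $k$ coordinates [2]. Zhang et al. [1] proposed IHT for minimizing a convex functional over such distributions. They proved that the projection step is NP-hard. They also showed that a greedy projection recovers the current support if the iterate is sufficiently spread out and the step is sufficiently small. Their convergence theorem, however, uses the full step size and takes an approximate projection as given. They asked whether the conditions for provably good projections can be improved.

For sparse vectors this difficulty does not arise. Projection is easy at every step size, and the fixed points of IHT give a standard optimality condition [3]. A moderately larger support gives global guarantees: at condition number $\kappa$, it suffices to use $O(\kappa^2k)$ coordinates [4], or $O(\kappa k)$ with regularization [5]. The latter dependence on $\kappa$ is conditionally almost optimal [6]. For distributions, we ask how far the step must shrink, or the support grow, before an efficient algorithm exists.

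The closest earlier work concerns Densest $k$-Subhypergraph, where one seeks $k$ vertices containing as many hyperedges as possible [7, 8, 9]. Choosing a single hyperedge gives approximation ratio $2^k$. Manurangsi, Rubinstein and Schramm [8] ruled out ratio $2^{o(k)}$ in fixed-parameter time under their Strongish Planted Clique Hypothesis. We know of no earlier polynomial-time algorithm with ratio $2^{\epsilon k}$ for every $\epsilon>0$, and of no earlier proof of their hardness result from a worst-case assumption.

Our contributions are as follows.

- We give a projection routine that runs in time $N^{4k/\log R+O(1)}$. It guarantees as much descent as exact projection does at an $R$ times smaller step.
- This yields approximate fixed points of IHT. With a growing support, it yields linear convergence to the optimal $k$-sparse value. Unlike [1, Theorem 4], the result has no error floor and no restriction on the condition number or the initial point.
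- We prove that the exponent $k/\log R$ is optimal for both tasks, up to a constant factor, under the planted clique hypothesis. The hypergraphs come from the construction of [8], whose parameters we track and whose hardness we transfer to IHT.
- Under Gap-ETH, we rule out polynomial time for step size $2^{-o(k)}$, and for approximating Densest $k$-Subhypergraph within $2^{o(k)}$.

## 2 Problem statement

**Preliminaries.** Let $\mathcal X=\{0,\dots,m-1\}^n$, with $m\ge2$ and $n\ge k$. For $S\subseteq[n]$, let $\mathcal X_S=\{x\in\mathcal X:\operatorname{supp}(x)\subseteq S\}$. Let $\mathcal P_S$ be the set of distributions that vanish outside $\mathcal X_S$. The $k$-sparse distributions form the set
$$\mathcal D_k=\bigcup_{|S|\le k}\mathcal P_S .$$
We write $\mathbf 1_x$ for the point mass at $x$. Norms are Euclidean, and $\log$ has base two.

The objective $F$ is $\alpha$-strongly convex and $\beta$-smooth. That is, for all distributions $p,y$,
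$$\tfrac\alpha2\|y-p\|^2\le F[y]-F[p]-\langle\nabla F[p],y-p\rangle\le\tfrac\beta2\|y-p\|^2 .$$
Given an initial point $p_0\in\mathcal D_k$, put
$$F^\star=\min_{\mathcal D_k}F,\qquad \Delta=F[p_0]-F^\star,\qquad \kappa=\beta/\alpha .$$

Exact IHT with step size $\mu$ projects $p-\mu\nabla F[p]$ onto $\mathcal D_k$. Equivalently, it minimizes
$$Q_\mu(y;p)=\langle\nabla F[p],y-p\rangle+\frac1{2\mu}\|y-p\|^2$$
over $y\in\mathcal D_k$. The standard step size is $1/\beta$.

**Definition 1 (Fixed-point gap).** For $p\in\mathcal D_k$, let $\Gamma_\mu(p)=-\min_{y\in\mathcal D_k}Q_\mu(y;p)$.

The gap is nonnegative, and it is zero exactly when exact IHT may stay at $p$. It is nondecreasing in $\mu$, so a larger step gives a stronger optimality condition.

**Problem setting.** If a function can only be evaluated pointwise, a single hidden entry defeats projection [1, Theorem 2]. We therefore give algorithms more access: gradients and iterates are presented as lists of their nonzero entries. The input size $N\ge\max\{n,m^k\}$ bounds the lengths of these lists.

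Our lower bounds already hold for the simplest objectives.

**Definition 2 (Two tasks).** Fix an integer $R\ge2$. The input consists of lists for $p_0\in\mathcal D_k$ and for a function $q\ge0$ with $\|q\|\le2$, not necessarily normalized. The objective is $F[p]=\frac12\|p-q\|^2$, so $\alpha=\beta=1$ and $\|\nabla F\|\le3$.

- $\mathrm{Fix}_R$: find $p\in\mathcal D_k$ with $\Gamma_{1/R}(p)\le\Delta/(24R^3)$.
- $\mathrm{Fit}_R$: find $p\in\mathcal D_{3Rk}$ with $F[p]-F^\star\le\Delta/4$.

In both tasks the output includes the coordinate set of $p$.

We use two hardness assumptions, each stated with an explicit constant in the exponent. Algorithms may be randomized, with success probability $2/3$.

**Assumption 1 (Strongish Planted Clique [8]).** There are $\xi\in(0,\frac12)$ and $\gamma>0$ such that no algorithm running in time $O(\nu^{\gamma\log\nu})$ distinguishes the random graph $G(\nu,\frac12)$ from the same graph with a planted clique of size $\lceil\nu^\xi\rceil$.

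**Assumption 2 (Gap-ETH [13, 14]).** There are $\rho,\gamma\in(0,1)$ such that no algorithm running in time $O(2^{\gamma\nu})$ distinguishes satisfiable 3-CNF formulas with $\nu$ clauses from those in which every assignment violates at least $\rho\nu$ clauses.

## 3 Algorithms

### 3.1 On the tractability of large steps

Reaching a fixed point could be much easier than projecting, since an algorithm may choose any route and any fixed point. The next two theorems apply to every algorithm. All full proofs are in the appendix.

**Theorem 1.** *Under Assumption 1 there is a constant $a>0$ with the following property. For all fixed integers $k,R$ with $2\le R\le2^{ak}$, neither $\mathrm{Fix}_R$ nor $\mathrm{Fit}_R$ can be solved in time $O(N^{ak/\log R})$, even when $m=2$.*

*Sketch of proof:* We place the entries of $q$ on the cliques of size $\Theta(\log R)$ in a randomized graph product. If the product contains a $k$-clique, then the support of any solution contains many of these small cliques. Without the planted clique, no such support exists.

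**Theorem 2.** *Under Assumption 2 there is a constant $a>0$ with the following property. For all fixed integers $k,R$ with $2\le R\le2^{ak}$, the task $\mathrm{Fix}_R$ cannot be solved in time $O\big(N^{a\sqrt{k/\log R}}\big)$, even when $m=2$.*

In particular, if $R=2^{o(k)}$, either assumption excludes time $f(k)N^{O(1)}$ for $\mathrm{Fix}_R$, whatever the function $f$.

### 3.2 An approximation by unions

Adding one coordinate at a time gives no guarantee of this kind. Let $2\le k\le n-2$, let $x$ have the last two coordinates as its support, and take $q=\mathbf 1_0+\mathbf 1_x$ and $p_0=\mathbf 1_0$. With ties broken by lowest index, the greedy projection of [1] never sees $x$. IHT then stays at $p_0$ for every step size, although $\Gamma_{1/R}(p_0)=\Delta/R>0$.

We instead build supports from unions of a few listed points. The following lemma explains why a few are enough.

**Lemma 1.** *Let $c\ge1$ be an integer. In every nonempty, finite, nonnegatively weighted family of subsets of a $k$-element set, some union of at most $c$ members contains members carrying at least a $4^{-k/c}$ fraction of the total weight.*

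Fix $R\ge2$ and set $c=\lceil2k/\log R\rceil$, so that $4^{k/c}\le R$. Let $g$ be the current gradient, and call $x$ *listed* if $g(x)\ne0$.

For $J\subseteq[n]$, we define a family $\mathcal C(J)$ of candidate $k$-sets. Consider each set $K$ of size at most $k$ that is the union of $J$ and the supports of at most $2c$ listed points. Put $j=k-|K|$ and $n'=n-|K|$.

- If $j=0$ or $(n'/j)^j\le N^2$, include every $k$-set containing $K$.
- Otherwise, include one $k$-set $T'\supseteq K$ for which at least half of the points of $\mathcal X_{T'}$ are unlisted. Appendix D shows how to find it.

> **Algorithm 1: Union IHT**
>
> **Input:** $F$, $k$, $R$ and $p_0\in\mathcal D_k$.
>
> For $i=0,1,\dots$, compute $g=\nabla F[p_i]$. Let $p_{i+1}$ minimize $Q_{1/\beta}(y;p_i)$ over the following distributions $y$.
>
> - *Fixed-size variant.* Let $S$ be a $k$-set with $p_i\in\mathcal P_S$. Allow every $y\in\mathcal P_{T'}$, where $T'\in\mathcal C(J)$ and $J\subseteq S$.
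> - *Growing variant.* Allow every $y$ that vanishes outside $\{x:p_i(x)>0\}\cup\mathcal X_{T'}$, where $T'\in\mathcal C(\emptyset)$.

Each candidate requires one ordinary projection onto a simplex.

**Theorem 3.** *An iteration of either variant takes $N^{4k/\log R+O(1)}$ arithmetic operations, where the $O(1)$ is absolute. It satisfies*
$$Q_{1/\beta}(p_{i+1};p_i)\le Q_{1/(R\beta)}(y;p_i).\tag{1}$$
*For the fixed-size variant, this holds for all $y\in\mathcal D_k$. For the growing variant, it holds for all $y=(1-\theta)p_i+\theta p'$ with $p'\in\mathcal D_k$ and $\theta\in[0,1]$.*

Thus the approximation costs only a factor $R$ in the step size. The guarantee is related in spirit to certified algorithms [10] and head approximations [11].

### 3.3 Convergence Analysis

**Theorem 4.** *Let $\delta\in(0,1)$.*

*(a) After $\lceil1/\delta\rceil$ iterations, the fixed-size variant identifies an iterate $p\in\mathcal D_k$ with $\Gamma_{1/(R\beta)}(p)\le\delta\Delta$.*

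*(b) The growing variant satisfies $p_i\in\mathcal D_{(i+1)k}$ and*
$$F[p_i]-F^\star\le\Big(1-\frac1{\kappa R}\Big)^i\Delta .$$

Part (a) solves $\mathrm{Fix}_R$ in $24R^3$ iterations. Part (b) solves $\mathrm{Fit}_R$ in $\lceil R\ln4\rceil\le3R-1$ iterations. For fixed $k,m,R$, all lists have length $O(N)$, and inputs with $O(\log N)$-bit entries produce only $O(\log N)$-bit numbers. Together with Theorem 1, this determines the order of the exponent.

**Corollary 1.** *Under Assumption 1, for $2\le R\le2^{ak}$, the optimal exponent of $N$ for each of $\mathrm{Fix}_R$ and $\mathrm{Fit}_R$ lies between $ak/\log R$ and $4k/\log R+O(1)$.*

For example, step size $1/\operatorname{poly}(k)$ costs time $N^{\Theta(k/\log k)}$, and step size $2^{-\epsilon k}$ costs time $N^{\Theta(1/\epsilon)}$.

**Corollary 2.** *Densest $k$-Subhypergraph on inputs of size $N$ has an $R$-approximation running in time $N^{2k/\log R+O(1)}$. In particular, ratio $2^{\epsilon k}$ is achievable in polynomial time for every fixed $\epsilon>0$. The time lower bounds of Theorems 1 and 2 also hold for $R$-approximation, under the respective assumptions.*

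*Proof.* Try every union of at most $c$ hyperedges that has at most $k$ vertices. Lemma 1, applied to the hyperedges inside an optimal set, gives the ratio. For the lower bounds, the hypergraphs of Appendices B and C have a gap larger than $10R^2$. ∎

## 4 Conclusion and Future Work

Small steps do make IHT for sparse distributions tractable, and a larger support does give global convergence. Under the stated assumptions, polynomial time requires an exponential factor in $k$ in each case, and any exponential factor suffices.

Three questions remain. We have not determined the constant in the exponent. Under Gap-ETH, we obtain only the square root of the optimal exponent for $\mathrm{Fix}_R$. For $\mathrm{Fit}_R$, our lower bound relies on the average-case assumption.

## A From hypergraphs to distributions

Let $\mathcal H$ be a $t$-uniform hypergraph on $[n]$. Write $u(S)$ for the number of hyperedges contained in $S$, and put $D=\binom kt$. Call a $k$-set $T$ *complete* if $u(T)=D$.

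**Lemma 2.** *Let $2\le t\le k/10$ and $2\le R\le2^{k/90}$. From $\mathcal H$ one can construct an instance with $m=2$ and $N=\max\{2^k,n^t\}$ such that, whenever $\mathcal H$ has a complete $k$-set:*

1. *every solution $p\in\mathcal P_S$ of $\mathrm{Fit}_R$ has $u(S)\ge D/2$;*
2. *every solution $p\in\mathcal P_S$ of $\mathrm{Fix}_R$, with $|S|=k$, has $u(S)\ge D/(10R^2)$.*

*Proof.* Put $M=2^k-1$. Since $k\ge90$ and $D\le2^{0.47k}$, we have
$$12R^2D\le M.\tag{2}$$

**The instance.** Identify sets with points of $\{0,1\}^n$. Let $w$ equal $1/D$ on each hyperedge and zero elsewhere. For a $k$-set $S$, let $v_S$ be uniform on the $M$ nonzero points of $\mathcal X_S$. With $\sigma=1/N$, define
$$\Phi(z)=(1-\sigma)\mathbf 1_0+\sigma z,\qquad q=\Phi(w),\qquad p_0=\Phi(v_{[k]}).$$
Then $q\ge0$ and $\|q\|\le1+\sigma\sqrt N\le2$. All entries have $O(\log N)$ bits.

The map $\Phi$ sends each $\mathcal P_S$ into itself. Conversely, every $p\in\mathcal P_S$ equals $\Phi(z)$ for a function $z$ that vanishes outside $\mathcal X_S$ and is nonnegative away from $0$. Up to an additive constant,
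$$F[\Phi(z)]=\sigma^2\Psi(z),\qquad \Psi(z)=\tfrac12\|z\|^2-\langle w,z\rangle .$$

For such a $z$, put $\eta=u(S)/D^2$. Cauchy–Schwarz gives $\langle w,z\rangle\le\sqrt\eta\,\|z\|$, and hence
$$\Psi(z)\ge-\frac\eta2,\qquad \Psi(z)\ge\frac{\|z\|^2}4-\eta,\qquad \langle w,z\rangle-\|z\|^2\le\frac\eta4.\tag{3}$$

Let $T$ be complete, and let $z^\star$ be uniform on its hyperedges. Then $\Psi(z^\star)=-1/(2D)$. Every $k$-set has $u(S)\le D$, so (3) shows that $\Phi(z^\star)$ is optimal. Since $\Psi(v_S)\le1/(2M)$ for every $k$-set $S$, we obtain $\Delta\le\sigma^2/D$.

**Part 1.** A solution of $\mathrm{Fit}_R$ has $\Psi(z)\le-1/(4D)$. By (3), $\eta\ge1/(2D)$, which means $u(S)\ge D/2$.

**Part 2.** Put $\mu=1/R$ and $\tau=\mu^3/(24D)$. A solution of $\mathrm{Fix}_R$ satisfies
$$\langle z-w,y-z\rangle+\frac1{2\mu}\|y-z\|^2\ge-\tau\qquad\text{whenever }\Phi(y)\in\mathcal D_k.\tag{4}$$

First take $y=(1-\mu)z+\mu v_S$, for which $\Phi(y)\in\mathcal P_S$. The left side of (4) equals $\mu(\Psi(v_S)-\Psi(z))$. With (3), this gives
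$$\|z\|^2\le4\eta+\frac2M+\frac{4\tau}\mu.\tag{5}$$

Next take $y=(1-\mu)v_T+\mu z^\star\in\mathcal P_T$. It satisfies
$$\|y\|^2\le\frac1M+\frac{\mu^2}D,\qquad \langle w,y\rangle\ge\frac\mu D,\qquad \langle z,y\rangle\ge0,$$
where the last inequality uses $y(0)=0$. The left side of (4) equals
$$\Big(1-\frac1\mu\Big)\langle z,y\rangle-\langle w,y\rangle+\big(\langle w,z\rangle-\|z\|^2\big)+\frac{\|y\|^2+\|z\|^2}{2\mu}.$$
The first term is nonpositive. Substituting (3) and (5) and multiplying by $2\mu$ gives
$$\frac{\mu^2}D\le5\eta+\frac3M+\frac{6\tau}\mu .$$
By (2) and the choice of $\tau$, each of the last two terms is at most $\mu^2/(4D)$. Hence $\eta\ge\mu^2/(10D)$, as claimed. ∎

Both reductions below use the same test. Run the supposed algorithm three times within its time bound, padding each coordinate set for $\mathrm{Fix}_R$ to size $k$. Accept if some returned set has the permitted size and contains as many hyperedges as Lemma 2 promises. If a complete $k$-set exists, the test accepts with probability at least $26/27$.

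## B Proof of Theorem 1

The randomized graph product and the use of disjoint representatives follow [8].

Set
$$C=256/\xi^2,\qquad a=\min\{1/90,\ \gamma/(20C)\},\qquad t=\lceil8\log R\rceil,\qquad s=3Rk.$$
Then $t\le9\log R\le k/10$, so Lemma 2 applies. Also $2^t\ge64R^2$. We keep $k$ and $R$ fixed and let $\nu\to\infty$.

**Construction.** Let $G$ be the input graph on $[\nu]$, and put $\ell=\lceil C\log\nu/k\rceil$. Sample $n=\lceil20k\nu^{(1-\xi)\ell}\rceil$ independent uniform tuples from $[\nu]^\ell$. Define a graph $G'$ on $[n]$ by joining two indices when the entries of their tuples together form a clique in $G$. Let $\mathcal H$ consist of the $t$-cliques of $G'$.

**Planted case.** The number of tuples inside the planted clique is binomial with mean at least $20k$. By Chebyshev's inequality, it is at least $k$ with probability at least $0.9$. In that event $\mathcal H$ has a complete $k$-set. The test therefore accepts with probability above $2/3$.

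**Unplanted case.** Put $b=\lfloor\xi\ell/2\rfloor$. For $1\le r\le s$, the probability that some $r$ tuples together contain fewer than $br$ distinct vertices is at most
$$n^r\nu^{br}(br/\nu)^{\ell r}\le\Big[21k\big(bs\,\nu^{-\xi/2}\big)^\ell\Big]^r=o(1).$$
Fix tuples for which none of these events occurs. By Hall's theorem, from any $r\le s$ tuples we can choose pairwise disjoint sets of $b$ entries, one set per tuple. These choices do not depend on $G$.

Each edge of $G'$ among the $r$ indices forces $b^2$ edges of $G$ between the chosen sets. Different edges of $G'$ force disjoint sets of edges. So the probability that some $r$ indices span at least $rk/8$ edges is at most
$$n^r\,2^{r^2}\,2^{-b^2rk/8}.$$
For large $\nu$ we have $n\le\nu^\ell$ and $b\ge\xi\ell/4$. The latter gives $b^2k/8\ge2\ell\log\nu$, so this probability is $o(1)$.

With probability $1-o(1)$, therefore, every nonempty subgraph of $G'$ on at most $s$ vertices has a vertex of degree less than $k/4$. The number of $t$-cliques of that subgraph through that vertex is at most
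$$\binom{\lfloor k/4\rfloor}{t-1}\le4^{1-t}\binom k{t-1}\le\frac{8t}{k}\,4^{-t}D\le\frac{4D}{k\,2^t}\le\frac D{16R^2k}.$$
Deleting such vertices one at a time gives
$$u(S)\le\frac{|S|\,D}{16R^2k}\qquad\text{for all }|S|\le s.$$
This is less than $D/(10R^2)$ when $|S|=k$, and less than $D/2$ when $|S|\le3Rk$. The test rejects for both tasks.

**Running time.** For large $\nu$,
$$\log N\le t\ell\log\nu\le18C\,\frac{\log R}k\,\log^2\nu .$$
Since $\log R\le ak$, both $N$ and $N^{ak/\log R}$ are at most $\nu^{18Ca\log\nu}$. The construction takes time $N\operatorname{poly}(\nu)$. As $18Ca<\gamma$, the test contradicts Assumption 1. ∎

## C Proof of Theorem 2

We use the consistency graph of [15] on groups of clauses, as in [16]. The count is a birthday argument in the spirit of [17].

Choose $a>0$ with $a\le\rho/4900$ and $42\sqrt{a/\rho}<\gamma$. Put
$$t=\Big\lceil6\sqrt{k\log R/\rho}\Big\rceil\le7\sqrt{k\log R/\rho}\le k/10,$$
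so that Lemma 2 applies.

**Construction.** Split the $\nu\ge k$ clauses into $k$ groups of at most $2\nu/k$ clauses. For each group, create one vertex for every assignment to its variables that satisfies all of its clauses. If some group has no vertex, reject. Otherwise the number of vertices satisfies $k\le n\le k2^{6\nu/k}$.

Two distinct vertices *conflict* if they belong to the same group or disagree on a variable. Let $\mathcal H$ consist of the conflict-free $t$-sets.

**Satisfiable case.** The restrictions of a satisfying assignment form a complete $k$-set. The test accepts with probability at least $26/27$.

**Unsatisfiable case.** Suppose every assignment violates at least $\rho\nu$ clauses. A conflict-free set extends to an assignment that satisfies all the groups it meets. It must therefore miss at least $\rho k/2$ groups, so it has at most $k-\rho k/2$ vertices.

Let $S$ be any $k$-set, and take a maximal collection of disjoint conflicting pairs in $S$. The remaining vertices are conflict-free, so there are at least $\rho k/4$ pairs.

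The membership indicators of a uniformly random $t$-subset of $S$ are negatively associated [18]. In particular, for nonnegative nonincreasing functions of disjoint groups of indicators, the expectation of the product is at most the product of the expectations. A hyperedge contains none of our pairs, so
$$\frac{u(S)}D\le\Big(1-\frac{t(t-1)}{k(k-1)}\Big)^{\rho k/4}\le\exp\Big(-\frac{\rho t^2}{8k}\Big)\le R^{-6}<\frac1{10R^2}.$$
The test rejects.

**Running time.** We have
$$N=O\big(2^{6\nu t/k}\big)=O\Big(2^{42\nu\sqrt{\log R/(\rho k)}}\Big).$$
Thus both $N$ and $N^{a\sqrt{k/\log R}}$ are $O\big(2^{42\nu\sqrt{a/\rho}}\big)$. The construction takes time $N\operatorname{poly}(\nu)$, so the test contradicts Assumption 2. ∎

## D Proof of Theorem 3

### D.1 Proof of Lemma 1

We allow repeated members and may assume that the total weight is positive. We use induction on $k$, for all $c$ at once.

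If $c=1$ or $k=0$, merge equal members and take the heaviest one. It carries at least a $2^{-k}$ fraction of the weight, which suffices. Now let $c\ge2$ and $k\ge1$.

Suppose some member $A$ has $|A|\ge k/c$. Remove its elements from the ground set and from every member, and apply the induction hypothesis with $c-1$. Then add $A$ to the chosen members. This suffices because
$$\frac{k-|A|}{c-1}\le\frac kc .$$

Otherwise every member has fewer than $k/c$ elements. By averaging, some element lies in members carrying at most a $1/c$ fraction of the weight. Discard that element and those members. The induction hypothesis gives a union containing at least a fraction
$$(1-1/c)\,4^{-(k-1)/c}\ge4^{-k/c}$$
of the original weight, since $(1-1/c)^c\ge1/4$. ∎

### D.2 Constructing the candidates

There are at most $2^k\le N$ choices of $J$, and at most $1+N^{2c}$ sets $K$ for each. In the first case of the definition of $\mathcal C(J)$, the number of completions of $K$ is $\binom{n'}j\le e^kN^2\le N^4$.

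In the second case, choose a uniformly random $j$-set $A\subseteq[n]\setminus K$ and put $T'=K\cup A$. A listed point with at least $j/2$ nonzero coordinates outside $K$ belongs to $\mathcal X_{T'}$ with probability at most $(j/n')^{j/2}<1/N$. So some choice of $A$ admits no such point. The method of conditional expectations finds one in polynomial time, because the conditional probabilities are ratios of binomial coefficients.

Since $m\ge2$, at least half of the points of $\mathcal X_{T'}$ have at least $j/2$ nonzero coordinates in $A$. All of these points are unlisted, as required.

Each simplex projection involves at most $2N$ entries and can be computed by sorting. Since $2c\le4k/\log R+2$, the operation count follows.

### D.3 Moving mass onto a candidate

**Lemma 3.** *Let $J\subseteq T$ with $|T|=k$, and let $h\ge0$ vanish outside $\mathcal X_T$. Then there are $T'\in\mathcal C(J)$ and $h'\ge0$ vanishing outside $\mathcal X_{T'}$, with the same total mass as $h$, such that*
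$$\langle g,h'\rangle+\frac\beta2\|h'\|^2\le\langle g,h\rangle+\frac{R\beta}2\|h\|^2.\tag{6}$$

*Proof.* Write $h=h_1+h_0$, where $h_1$ is the restriction of $h$ to the listed points.

**The listed part.** If $h_1=0$, put $h_1'=0$ and $K=J$. Otherwise, consider the supports of the points where $h_1>0$. They are subsets of $T$, and Lemma 1 applies to every weighting of them. By the minimax theorem, there is a distribution $\lambda$ on unions $U$ of at most $c$ of these supports such that
$$\pi(x):=\sum_{U:\,x\in\mathcal X_U}\lambda_U\ge\frac1R\qquad\text{whenever }h_1(x)>0.$$

Let $h_U(x)=h_1(x)/\pi(x)$ if $x\in\mathcal X_U$ and $h_1(x)>0$, and let $h_U(x)=0$ otherwise. Then
$$0\le h_U\le Rh_1,\qquad \sum_U\lambda_Uh_U=h_1 .$$

Now minimize the linear function
$$\Big\langle g+\tfrac{R\beta}2h_1,\ \sum_U\lambda'_Uh_U\Big\rangle$$
over $\lambda'\ge0$, subject to two equations: $\sum_U\lambda'_U=1$, and $\sum_U\lambda'_Uh_U$ has the same total mass as $h_1$. The feasible set is a polytope containing $\lambda$. An optimal vertex $\lambda'$ has at most two nonzero entries, say at $U$ and $U'$.

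Put $h_1'=\sum_W\lambda'_Wh_W$ and $K=J\cup U\cup U'\subseteq T$. Since $0\le h_1'\le Rh_1$, we have $\|h_1'\|^2\le R\langle h_1,h_1'\rangle$. Therefore
$$\langle g,h_1'\rangle+\frac\beta2\|h_1'\|^2\le\Big\langle g+\tfrac{R\beta}2h_1,\,h_1'\Big\rangle\le\langle g,h_1\rangle+\frac{R\beta}2\|h_1\|^2.\tag{7}$$

**The unlisted part.** The set $K$ is one of those used to define $\mathcal C(J)$. If all of its completions are candidates, take $T'=T$ and $h'=h$, and (6) is immediate.

Otherwise, let $T'$ be its chosen completion. Let $h_0'$ spread the mass of $h_0$ uniformly over the unlisted points of $\mathcal X_{T'}$. There are at least $m^k/2$ of them, so Cauchy–Schwarz gives
$$\|h_0'\|^2\le\frac{2\big(\sum_xh_0(x)\big)^2}{m^k}\le2\|h_0\|^2\le R\|h_0\|^2 .$$
The function $h_1'$ is nonzero only on listed points, and $g$ vanishes on all other points. Hence (7) implies (6) for $h'=h_1'+h_0'$. ∎

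### D.4 Proof of inequality (1)

Write $p=p_i$. Let $h=(y-p)_+$ and $h^-=(p-y)_+$, so that $\|y-p\|^2=\|h\|^2+\|h^-\|^2$.

In the fixed-size variant, choose a $k$-set $T$ with $y\in\mathcal P_T$, and put $J=S\cap T$. In the growing variant, choose a $k$-set $T$ with $p'\in\mathcal P_T$, and put $J=\emptyset$. In both cases $h$ vanishes outside $\mathcal X_T$.

Take $T'$ and $h'$ from Lemma 3, and set
$$y'=p-h^-+h'=\min(p,y)+h' .$$
This is a probability distribution. In the fixed-size variant, $\min(p,y)$ vanishes outside $\mathcal X_J\subseteq\mathcal X_{T'}$. In the growing variant, it vanishes outside $\{x:p(x)>0\}$. In either case the algorithm allows $y'$.

Since $h'$ and $h^-$ are nonnegative, $\|y'-p\|^2\le\|h'\|^2+\|h^-\|^2$. By (6),
$$Q_{1/\beta}(p_{i+1};p)\le Q_{1/\beta}(y';p)\le\langle g,h-h^-\rangle+\frac\beta2\big(R\|h\|^2+\|h^-\|^2\big)\le Q_{1/(R\beta)}(y;p).\qquad∎$$

## E Proof of Theorem 4

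Put $d_i=-Q_{1/\beta}(p_{i+1};p_i)$, a quantity that the algorithm computes. Smoothness gives $F[p_{i+1}]\le F[p_i]-d_i$.

**(a)** By Theorem 3, $d_i\ge\Gamma_{1/(R\beta)}(p_i)\ge0$. All iterates lie in $\mathcal D_k$, so $\sum_id_i\le\Delta$. Among the first $\lceil1/\delta\rceil$ iterations, choose the one with the smallest $d_i$. Then
$$\Gamma_{1/(R\beta)}(p_i)\le d_i\le\delta\Delta .$$

**(b)** Each iteration adds at most $k$ coordinates. Given (1), the rate follows from the usual argument for greedy methods [12]. Let $p^\star$ minimize $F$ over $\mathcal D_k$, and apply (1) with $p'=p^\star$ and $\theta=1/(\kappa R)$. Then
$$F[p_{i+1}]-F[p_i]\le\theta\Big(\langle\nabla F[p_i],p^\star-p_i\rangle+\frac\alpha2\|p^\star-p_i\|^2\Big)\le\theta\big(F^\star-F[p_i]\big),$$
where the last step is strong convexity. Hence $F[p_{i+1}]-F^\star\le(1-\theta)(F[p_i]-F^\star)$, and induction completes the proof. ∎
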